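\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\gap}{\textnormal{\textsc{gap}}}
\newcommand{\res}{\textnormal{\textsc{res}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmax}{argmax}

\title{One Good Iteration Suffices: A Short Convergence Proof for Variational Inequalities with Inexact Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order methods for monotone variational inequalities tolerate errors in the Jacobian. Agafonov et al.\ proved that, with errors of size $\delta$, their method VIJI reaches the gap $O(L_1D^3/T^{3/2}+\delta D^2/T)$ in $T$ iterations. We give a short, self-contained proof of this theorem for the same algorithm, under the same assumptions and with no loss in the constants. Earlier proofs bound the sum of the stepsizes from below. We skip that part of the analysis and read the gap of the averaged point off a single iteration, chosen by the pigeonhole principle. Neither H\"older's inequality nor the existence of a solution is needed. The same argument covers the tensor version of the method.
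\end{abstract}

\section{Introduction}

Let $\X\subseteq\R^d$ be a nonempty compact convex set of diameter $D$, and let $F:\X\to\R^d$ be an operator. The Minty variational inequality (VI)~\cite{minty} asks for a point $x^*\in\X$, called a weak solution, with
\begin{equation}\label{eq:minty}
  \la F(x),x-x^*\ra\ge 0\quad\text{for all }x\in\X .
\end{equation}
Our main result uses two conditions on $F$.

\begin{assumption}[Monotonicity]\label{as:mon}
$\la F(x)-F(y),x-y\ra\ge0$ for all $x,y\in\X$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$F$ is differentiable, and $\|\nabla F(x)-\nabla F(y)\|_\op\le L_1\|x-y\|$ for all $x,y\in\X$.
\end{assumption}

\noindent\textbf{Methods with exact derivatives.}
Extragradient~\cite{korpelevich,nemirovski} and dual extrapolation~\cite{nesterov07} use only values of $F$ and converge at the rate $O(T^{-1})$. With Jacobians, Monteiro and Svaiter~\cite{ms} obtained $O(T^{-3/2})$. Higher-order versions followed, first with a line search~\cite{bullins} and then without one~\cite{adil,perseus,nesterov23}. Recently, methods of a different type reached the second-order rate $T^{-5/2}$, up to logarithms in~\cite{hzhang} and without them in~\cite{xzhang}.

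\smallskip\noindent\textbf{Methods with inexact Jacobians.}
Agafonov et al.~\cite{viji} adapted the Perseus method of Lin and Jordan~\cite{perseus} to Jacobians known up to an error $\delta$. Their main result~\cite[Theorem~3.2]{viji} bounds the gap of the resulting method, VIJI, by
\begin{equation}\label{eq:old}
  \frac{16\sqrt2\,L_1D^3}{T^{3/2}}+\frac{16\sqrt2\,\delta D^2}{T}.
\end{equation}
The stepsizes of VIJI depend on the trajectory, and the known proofs contain a separate argument showing that their sum is large. We ask:
\begin{center}
\emph{Can the rate be proved without estimating the sum of the stepsizes?}
\end{center}

\noindent\textbf{Optimality measure.}
As in~\cite{viji}, a point $\hat x\in\X$ is judged by its gap when $F$ is monotone and by its residue otherwise:
\[
  \gap(\hat x)=\sup_{x\in\X}\la F(x),\hat x-x\ra,\qquad
  \res(\hat x)=\sup_{x\in\X}\la F(\hat x),\hat x-x\ra .
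\]

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove~\eqref{eq:old} by completing one square, running one induction and selecting one iteration (Theorem~\ref{thm:main}, Appendix~\ref{app:main}). The proof allows every inexact subproblem solution and every stepsize that VIJI allows. It relies on no cited result.
\item The argument uses only that the relative error of the model is bounded by a nondecreasing function of the step length. It therefore also gives the tensor rate of~\cite{viji} (Theorem~\ref{thm:general}). The nonmonotone rate of VIJI is a by-product (Theorem~\ref{thm:nonmon}).
\end{enumerate}
The algorithms and the rates are those of~\cite{viji}, and our contribution is the proof. We do not revisit the lower bound that~\cite{viji} states for a restricted class of methods.

\smallskip\noindent\textbf{Comparison with earlier proofs.}
Write $\lambda_k$ for the stepsizes and $r_k$ for the step lengths. The proof in~\cite[Appendix~B]{viji}, modelled on~\cite{perseus}, rests on three lemmas. The first telescopes a Lyapunov function along pairs of consecutive prox-centers. The second bounds $\sum r_k^2$ by evaluating the result at a solution, so it needs an existence theorem such as~\cite{hs}. The third bounds $\sum\lambda_k^{-2}$ from above and then $\sum\lambda_k$ from below, by H\"older's inequality. The simplest later proof we know is that of Obzherin et al.~\cite[Appendix~B]{obzherin}. It also starts from a potential argument, then bounds $\sum r_k$ and $\sum\lambda_k$ by Cauchy--Schwarz, and reaches the constant $16$. In our proof the first lemma becomes a short induction that handles one prox-center at a time. The other two are not needed, since none of these four sums is estimated.

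Several ingredients are borrowed. Step~1 of our proof is the local estimate of~\cite{perseus,viji}, rearranged around a vector that is, up to sign, Nesterov's reduced gradient~\cite{nesterov23}. Step~2 is the usual induction for estimating functions~\cite{nesterov05}. The inequality it yields occurs inside the proof of~\cite[Lemma~B.2]{viji}, and has analogues in~\cite[Lemma~3.2]{adil} and~\cite[Theorem~1]{nesterov23}. The main saving is in Step~3, which bounds the gap and one step length together. Its closest precedent is the analysis in~\cite{nesterov23}, whose Lemma~6 minimizes in closed form an expression like our summand $\lambda_k\e+r_k^2/8$, with a weight that is a pure power. We replace minimization by the choice of a best iteration, a device familiar from residual bounds~\cite{ms,perseus}, and so sums of different powers cause no extra work. Rates under general moduli of smoothness were obtained, for a different method, by Doikov and Nesterov~\cite{doikov}.

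\section{Preliminaries}

\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\op$ is the norm it induces on linear and multilinear maps.

\smallskip\noindent\textbf{Inexact Taylor approximation.}
At a queried point $v\in\X$ the method receives $F(v)$ and a matrix $J(v)$.

\begin{assumption}[Inexact Jacobian]\label{as:jac}
$\|\nabla F(v)-J(v)\|_\op\le\delta$ at every queried point $v$.
\end{assumption}

\noindent Put
\[
  \Psi_v(x)=F(v)+J(v)(x-v),\qquad \omega(r)=\tfrac{L_1}{2}r+\delta .
\]
For $x\in\X$ and $r=\|x-v\|$, Assumptions~\ref{as:smooth} and~\ref{as:jac} give
\begin{equation}\label{eq:taylor}
\begin{aligned}
  \|F(x)-\Psi_v(x)\|
  &=\Big\|\int_0^1\big(\nabla F(v+\tau(x-v))-J(v)\big)(x-v)\,d\tau\Big\|\\
  &\le\int_0^1(L_1\tau r+\delta)\,r\,d\tau=\omega(r)\,r .
\end{aligned}
\end{equation}
This is the only place where these two assumptions are used.

\section{VIJI algorithm}

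\textbf{The model and the subproblem.}
We take VIJI with the parameters of~\cite[Theorem~3.2]{viji}, which in the notation of that paper are $\eta=10$, $\beta_k=\delta$ and $\mathsf{opt}=0$. Its model adds the regularizer $(10\delta+5L_1\|x-v\|)(x-v)$ to $\Psi_v$, that is,
\begin{equation}\label{eq:model}
  \Omega_v(x)=\Psi_v(x)+10\,\omega(\|x-v\|)\,(x-v).
\end{equation}
The subproblem tolerance $\frac{L_1}{2}r^3+\delta r^2$ and the stepsize rule can also be written in terms of $\omega$. This gives Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{VIJI \cite[Algorithm~1]{viji}}\label{alg}
\textbf{Input:} $x_0\in\X$, $L_1$, $\delta$, $T$. Set $s_0=0$.\\
\textbf{For} $k=1,\dots,T$:
\begin{enumerate}
\item[(a)] Set $v_k=\argmax_{v\in\X}\{\la s_{k-1},v-x_0\ra-\frac12\|v-x_0\|^2\}$.
\item[(b)] Take any $x_k\in\X$ such that, with $r_k=\|x_k-v_k\|$ and $\omega_k=\omega(r_k)$,
\begin{equation}\label{eq:sub}
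  \la\Omega_{v_k}(x_k),x_k-x\ra\le\omega_kr_k^2\quad\text{for all }x\in\X .
\end{equation}
\item[(c)] Take any $\lambda_k$ with
\begin{equation}\label{eq:step}
  \tfrac1{32}\le\lambda_k\omega_k\le\tfrac1{22}.
\end{equation}
\item[(d)] Set $s_k=s_{k-1}-\lambda_kF(x_k)$.
\end{enumerate}
\textbf{Output:} $\tilde x_T=\sum_{k=1}^T\lambda_kx_k\big/\sum_{k=1}^T\lambda_k$.
\end{algorithm}

Rule~\eqref{eq:step} can be met unless $\omega_k=0$. In that case $\Omega_{v_k}(x_k)=F(x_k)$ by~\eqref{eq:taylor} and~\eqref{eq:model}. Then~\eqref{eq:sub} gives $\res(x_k)=0$, hence $\gap(x_k)=0$ for monotone $F$, and the method stops at an exact solution. Below we consider runs of $T$ complete iterations, so all $\omega_k$ and $\lambda_k$ are positive.

\smallskip\noindent\textbf{Convergence in the monotone setting.}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:mon}, \ref{as:smooth} and~\ref{as:jac}, every run of Algorithm~\ref{alg} with $T\ge1$ satisfies
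\begin{equation}\label{eq:main}
  \la F(x),\tilde x_T-x\ra\le\frac{16L_1\|x-x_0\|^3}{T^{3/2}}+\frac{16\,\delta\|x-x_0\|^2}{T}
  \quad\text{for all }x\in\X .
\end{equation}
In particular, $\gap(\tilde x_T)\le16L_1D^3/T^{3/2}+16\,\delta D^2/T$.
\end{theorem}

This implies~\eqref{eq:old}. The idea of the proof is as follows. If $\e$ denotes the left side of~\eqref{eq:main}, then the $T$ numbers $\lambda_k\e+r_k^2/8$ add up to at most $\frac12\|x-x_0\|^2$, so one of them is small. For $\e>0$, the step of that iteration is short, which makes $\lambda_k$ large and forces $\e$ to be small.

\smallskip\noindent\textbf{Convergence in the nonmonotone setting.}
The first two steps of the proof do not use monotonicity, and they recover~\cite[Theorem~3.4]{viji}.

\begin{theorem}\label{thm:nonmon}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:jac} hold and that~\eqref{eq:minty} has a solution. If $k\in\{1,\dots,T\}$ minimizes $r_k$ in a run of Algorithm~\ref{alg}, then
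\[
  \res(x_k)\le\frac{22L_1D^3}{T}+\frac{22\,\delta D^2}{\sqrt T}.
\]
\end{theorem}

\section{Tensor generalization}

Now let $\omega:\R_+\to\R_+$ be any nondecreasing function, let $\Psi_v$ be any approximation of $F$, and fix $\eta\ge5$. Run Algorithm~\ref{alg} with~\eqref{eq:model} and~\eqref{eq:step} replaced by
\begin{equation}\label{eq:general}
  \Omega_v(x)=\Psi_v(x)+\eta\,\omega(\|x-v\|)(x-v),\qquad
  \frac1{4(\eta-2)}\le\lambda_k\omega_k\le\frac1{2(\eta+1)} .
\end{equation}
The condition $\eta\ge5$ makes this interval nonempty.

\begin{theorem}\label{thm:general}
If $F$ is monotone and $\|F(x_k)-\Psi_{v_k}(x_k)\|\le\omega(r_k)r_k$ for $k=1,\dots,T$, then
\[
  \gap(\tilde x_T)\le\frac{2(\eta-2)D^2}{T}\,\omega\Big(\frac{2D}{\sqrt T}\Big).
\]
\end{theorem}

The method VIHI of order $p\ge2$~\cite[Appendix~G]{viji} is the special case
\[
  \eta=5p,\qquad
  \Psi_v(x)=F(v)+\sum_{i=1}^{p-1}\frac{G_i(v)[x-v]^i}{i!},\qquad
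  \omega(r)=\frac{L_{p-1}}{p!}r^{p-1}+\sum_{i=1}^{p-1}\frac{\delta_i}{i!}r^{i-1}.
\]
Here $\nabla^{p-1}F$ is $L_{p-1}$-Lipschitz, and the inexact derivatives $G_i$ satisfy $\|(\nabla^iF(v)-G_i(v))[x-v]^{i-1}\|_\op\le\delta_ir^{i-1}$, where $r=\|x-v\|$. The exact Taylor polynomial of degree $p-1$ has error at most $L_{p-1}r^p/p!$, and replacing $\nabla^iF$ by $G_i$ adds at most $\delta_ir^i/i!$. The total is $\omega(r)r$, so Theorem~\ref{thm:general} gives
\[
  \gap(\tilde x_T)\le(5p-2)\left(\frac{2^pL_{p-1}D^{p+1}}{p!\,T^{(p+1)/2}}
  +\sum_{i=1}^{p-1}\frac{2^i\delta_iD^{i+1}}{i!\,T^{(i+1)/2}}\right).
\]
This is~\cite[Theorem~7.2]{viji}. Its original proof separates the powers in $\omega$ with two applications of H\"older's inequality and several power-sum inequalities, at the cost of a factor $p^{(p-1)/2}$. Here $\omega$ is simply evaluated at one point.

\section{Conclusion}

The rate of VIJI follows from one inequality, provided that its gap terms and step-length terms are kept together. A single iteration then controls the gap of the weighted average. This also explains the shape of the bound. Up to a constant, the second-order and tensor rates both equal $D^2/T$ times the relative model error at distance $2D/\sqrt T$.

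\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Step 1: one iteration.}
Let $g=\Omega_{v_k}(x_k)-F(x_k)$. By~\eqref{eq:taylor} and~\eqref{eq:model}, $g$ lies within distance $\omega_kr_k$ of $10\,\omega_k(x_k-v_k)$. Hence $\la g,x_k-v_k\ra\ge9\,\omega_kr_k^2$ and $\|g\|\le11\,\omega_kr_k$. Together with~\eqref{eq:sub}, this gives, for every $x\in\X$,
\begin{equation}\label{eq:local}
\begin{aligned}
  \la F(x_k),x_k-x\ra
  &=\la\Omega_{v_k}(x_k),x_k-x\ra-\la g,x_k-v_k\ra+\la g,x-v_k\ra\\
  &\le11\,\omega_kr_k\|x-v_k\|-8\,\omega_kr_k^2 .
\end{aligned}
\end{equation}
Multiply by $\lambda_k$, apply~\eqref{eq:step}, and use $\frac12\big(\|x-v_k\|-\frac12r_k\big)^2\ge0$:
\begin{equation}\label{eq:one}
  \lambda_k\la F(x_k),x_k-x\ra+\tfrac18r_k^2
  \le\tfrac12r_k\|x-v_k\|-\tfrac18r_k^2
  \le\tfrac12\|x-v_k\|^2 .
\end{equation}

\noindent\textbf{Step 2: induction.}
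We claim that, for $k=0,\dots,T$,
\[
  q_k(x):=\tfrac12\|x-x_0\|^2-\sum_{i=1}^k\Big(\lambda_i\la F(x_i),x_i-x\ra+\tfrac18r_i^2\Big)\ge0
  \quad\text{for all }x\in\X .
\]
This is clear for $k=0$. Suppose it holds for $k-1$. Up to an additive constant, $q_{k-1}(x)$ equals $\frac12\|x-x_0\|^2-\la s_{k-1},x-x_0\ra$. So $v_k$ minimizes $q_{k-1}$ on the convex set $\X$, and for $x\in\X$
\[
  q_{k-1}(x)=\underbrace{q_{k-1}(v_k)}_{\ge0}+\underbrace{\la\nabla q_{k-1}(v_k),x-v_k\ra}_{\ge0}+\tfrac12\|x-v_k\|^2\ge\tfrac12\|x-v_k\|^2 .
\]
Subtracting~\eqref{eq:one} gives $q_k(x)\ge0$.

\medskip\noindent\textbf{Step 3: pigeonhole.}
Fix $x\in\X$, and put $R=\|x-x_0\|$ and $\e=\la F(x),\tilde x_T-x\ra$. We may assume $\e>0$. By the definition of $\tilde x_T$ and monotonicity,
\[
  \sum_{k=1}^T\lambda_k\e=\sum_{k=1}^T\lambda_k\la F(x),x_k-x\ra\le\sum_{k=1}^T\lambda_k\la F(x_k),x_k-x\ra .
\]
Thus $q_T(x)\ge0$ implies $\sum_{k=1}^T\big(\lambda_k\e+\frac18r_k^2\big)\le\frac12R^2$, and some index $k$ satisfies
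\[
  \lambda_k\e+\tfrac18r_k^2\le\frac{R^2}{2T}.
\]
Both terms on the left are nonnegative, so $r_k\le2R/\sqrt T$ and $\e\le R^2/(2T\lambda_k)$. Since $1/\lambda_k\le32\,\omega(r_k)$ by~\eqref{eq:step} and $\omega$ is nondecreasing,
\[
  \e\le\frac{16R^2}{T}\,\omega\Big(\frac{2R}{\sqrt T}\Big)=\frac{16L_1R^3}{T^{3/2}}+\frac{16\,\delta R^2}{T}.
\]
This is~\eqref{eq:main}. The bound on the gap follows from $R\le D$. \qed

\section{Proofs of Theorems~\ref{thm:nonmon} and~\ref{thm:general}}

\begin{proof}[Proof of Theorem~\ref{thm:nonmon}]
Steps~1 and~2 hold without monotonicity. If $x^*$ solves~\eqref{eq:minty}, then $\la F(x_i),x_i-x^*\ra\ge0$ for all $i$, so $q_T(x^*)\ge0$ gives $r_k=\min_ir_i\le2D/\sqrt T$. By~\eqref{eq:local},
\[
  \res(x_k)\le11D\,\omega(r_k)r_k\le\frac{22D^2}{\sqrt T}\Big(\frac{L_1D}{\sqrt T}+\delta\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
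In Step~1, $g$ now lies within distance $\omega_kr_k$ of $\eta\,\omega_k(x_k-v_k)$. Hence~\eqref{eq:local} holds with $\eta+1$ and $\eta-2$ in place of $11$ and $8$. By~\eqref{eq:general}, $(\eta+1)\lambda_k\omega_k\le\frac12$ and $(\eta-2)\lambda_k\omega_k\ge\frac14$, so~\eqref{eq:one} and Step~2 are unchanged. For $\e>0$, Step~3 again produces an index $k$ with $r_k\le2R/\sqrt T$ and $\e\le R^2/(2T\lambda_k)$. The claim follows because $1/\lambda_k\le4(\eta-2)\,\omega(r_k)$, $\omega$ is nondecreasing and $R\le D$.
\end{proof}

\end{document}
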